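# Square Root Hashing: Optimal Dimension Reduction for Sparse Vectors in $\ell_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

The $s$-sparse vectors of $\mathbb R^N$ can be mapped linearly into $O(\varepsilon^{-2}s\log(eN/s))$ dimensions so that their $\ell_1$ or $\ell_2$ distances are preserved up to a factor $1\pm\varepsilon$. For every other finite $p$, linear maps need on the order of $s^p$ dimensions. We show that this obstruction disappears for nonlinear maps. For every $1\le p<\infty$, we embed all $s$-sparse vectors, with arbitrary signs and magnitudes, into $\ell_p^m$ with distortion $1+\varepsilon$ and $m=2^{O(p)}\varepsilon^{-2}s\log(eN/s)$. The dependence on $s$ and $N$ is optimal, and a constant exponential in $p$ is unavoidable. The embedding hashes coordinates with an expander and resolves collisions by minimizing a sum of unsquared Euclidean norms. As in square root principal component pursuit, the objective is homogeneous, so its parameter need not be adapted to the scale of the data.

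## 1 Introduction

Sparse vectors are a standard model for documents, user histories and compressed signals. Since an $s$-sparse vector in $\mathbb R^N$ has few degrees of freedom, one would like to represent it in far fewer than $N$ coordinates without changing its distance to other such vectors. Writing $\Sigma_s$ for the set of all $s$-sparse vectors, we seek the smallest $m$ for which some map $\Phi:\Sigma_s\to\mathbb R^m$ satisfies

$$
(1-\varepsilon)\|x-y\|_p^p\le\|\Phi(x)-\Phi(y)\|_p^p\le(1+\varepsilon)\|x-y\|_p^p\qquad\text{for all }x,y\in\Sigma_s. \tag{1.1}
$$

For linear $\Phi$, this is the restricted isometry property. Gaussian matrices achieve $m=O(\varepsilon^{-2}s\log(eN/s))$ when $p=2$ [3, 4], and adjacency matrices of expanders achieve the same bound when $p=1$ [5].

These two exponents are exceptional. For every $p\in(1,\infty)\setminus\{2\}$, and $N$ large compared with $s$, a linear map of constant distortion needs $\Omega(s^p)$ rows [6]. Nonlinear maps are known to do better on finite sets of nonnegative vectors [7]. To our knowledge, it has remained open whether (1.1) is possible in dimension nearly linear in $s$ for any $p$ in this range.

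We answer this question for every finite $p$: the optimal dimension is $\Theta_{p,\varepsilon}(s\log(eN/s))$. Our upper bound also has the same dependence on $\varepsilon$ as the bounds above for $p=1,2$.

The construction combines two ideas. From expander-based sketching [5], we take a hash table in which each index is assigned to several buckets. From square root principal component pursuit ($\sqrt{\mathrm{PCP}}$) of Zhang, Yan and Wright [1], which builds on the square root Lasso [2], we take the use of an unsquared Euclidean norm. In [1], removing the square makes the gradient of the loss invariant under scaling, so that one parameter serves all noise levels. We use the same invariance to decide which index may write to each bucket, even when the competing entries have very different sizes. We call the resulting map *square root hashing*.

### 1.1 Notations and Assumptions

We write $[N]=\{1,\dots,N\}$, and $\|x\|_0$ for the number of nonzero entries of $x$. Inequalities, absolute values, powers, positive parts, maxima $\vee$ and minima $\wedge$ of vectors are entrywise. A maximum over an empty set is $0$, and logarithms are natural unless a base is shown. For $t\ge0$, let
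$$\operatorname{clip}(u,t)=\max\{-t,\min\{u,t\}\}.$$
A map has *distortion* at most $D$ if, after rescaling, it multiplies every distance by a factor in $[1,D]$.

A *hash table of degree $d$* is a list of $m$ nonempty subsets of $[N]$, called buckets, such that each index lies in exactly $d$ of them. An *edge* is a pair $(i,b)$ with $i\in b$. We let $\Gamma(S)$ be the set of buckets that meet $S\subseteq[N]$, and $r_b$ the restriction of a vector $r$ to the bucket $b$.

Fix $1\le p<\infty$ and $0<\varepsilon<1$, and set
$$\eta=\frac{\varepsilon}{49\cdot36^p},\qquad I=[1-2\eta,\,1-\eta].$$
If $N<8s$, the identity map already has the dimension we seek. For the construction we therefore take $N\ge8s$, and use a lossless expander.

**Assumption 1.1.** *The hash table satisfies $|\Gamma(S)|\ge(1-\eta/4)\,d\,|S|$ whenever $|S|\le8s$.*

Such tables exist by Lemma 2.1. We assume nothing about the data beyond sparsity.

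### 1.2 Problem Formulation and Main Results

For a $2s$-sparse vector $a\ge0$ and $\mu\in I$, consider the program

$$
\min_r\ f_\mu(r):=\frac1d\sum_b\|r_b\|_2-\mu\sum_i r_i\qquad\text{s.t.}\quad r\ge a,\quad\|r\|_0\le8s. \tag{1.2}
$$

We will see that it reduces to a small convex program, and that it has a unique solution $r^\mu(a)$ for all but countably many $\mu$.

For $x\in\Sigma_s$, define the vector of *priorities*
$$\rho=\rho^\mu(x)=\big(r^\mu(|x|^p)\big)^{1/p},$$
which satisfies $\rho\ge|x|$. Each bucket stores the entry of highest priority, clipped according to its lead over the runner-up:

$$
G_b^\mu(x)=\sum_{i\in b}\operatorname{clip}\Big(x_i,\ 2\big(\rho_i-\max_{k\in b\setminus\{i\}}\rho_k\big)_+\Big). \tag{1.3}
$$

At most one term of this sum is nonzero. The embedding is

$$
\Phi(x)=d^{-1/p}\;\mathbb E\,G^\mu(x), \tag{1.4}
$$

where, throughout, $\mathbb E$ denotes the uniform average over $\mu\in I$. Thus $\Phi$ is deterministic, and $\Phi(tx)=t\Phi(x)$ for every real $t$.

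**Theorem 1.1.** *For all $1\le p<\infty$, $0<\varepsilon<1$ and $1\le s\le N$, there is a map $\Phi:\Sigma_s\to\mathbb R^m$ satisfying (1.1) with*
$$m\le10^7\cdot6^{4p}\cdot\frac{s\log(eN/s)}{\varepsilon^2}.$$
*For $N\ge8s$, the map (1.4) satisfies (1.1) for every table obeying Assumption 1.1.*

Any $n$ vectors of sparsity $s$ use at most $sn$ coordinates in total. Taking $N=sn$ removes the ambient dimension from the bound.

**Corollary 1.2.** *Any $n$ vectors of sparsity $s$ in $\ell_p$, with arbitrary signs, embed into $\ell_p^m$ with distortion $1+\varepsilon$ and $m=2^{O(p)}\varepsilon^{-2}s\log(en)$.*

To see the purpose of (1.2), consider two simpler ways of filling a bucket. If we add its entries, then $t$ colliding unit entries contribute $t^p$ instead of $t$, and distances expand. If we keep the largest entry, then an index whose buckets all contain larger entries becomes invisible, and distances contract.

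Program (1.2) promotes the indices that would be hidden. Raising $r_i$ earns $\mu$ per unit and costs the average of $r_i/\|r_b\|_2$ over the buckets of $i$. At the optimum, therefore,
$$\frac1d\sum_{b\ni i}\frac{r_i}{\|r_b\|_2}\ge\mu\approx1,$$
with $0/0$ read as $1$. So every index controls nearly all of its buckets. This includes indices with $x_i=0$, for which space is reserved in advance. The ratios are invariant under scaling, which is why the same $\mu$ protects entries of every size. With squared norms, the first term of (1.2) would equal $\|r\|_2^2$ and would not detect collisions at all.

### 1.3 Relationship to the Literature

The linear version of (1.1) was determined up to logarithmic factors by Allen-Zhu, Gelashvili and Razenshteyn [6], who showed that $\widetilde\Theta(s^p)$ rows are necessary and sufficient for finite $p\ne2$. Together with their lower bound, Theorem 1.1 separates linear and nonlinear embeddings polynomially for every $p\in(1,\infty)\setminus\{2\}$.

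The closest nonlinear result is that of Silwal, Woodruff and Zhang [7]. By hashing and keeping the maximum in each bucket, they embed a finite set $X$ of nonnegative $s$-sparse vectors in dimension $O(s\log(s|X|))$ for fixed $\varepsilon$. This is quadratic in $s$ when $X$ is a net of the nonnegative sparse unit vectors. For signed data, the earlier near-isometric bounds known to us raise $s$ or $\log|X|$ to a power that grows with $p$. Our map treats all signed sparse vectors at once, in dimension linear in $s$. On the other hand, the bound of [7] is independent of $p$. That work shows that nonnegativity is needed for such a bound, and Proposition 4.1 records an elementary form of the obstruction.

There is no general dimension reduction theorem for $\ell_p$ from which our result could be read off. The Johnson–Lindenstrauss lemma [8] fails in $\ell_1$ [9]. For $p>2$, even subsets of bounded doubling dimension need not embed in bounded dimension [10, 11].

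Several of our tools have a history. Storing a set so that most of the cells assigned to each index report its membership is the one-probe scheme of Buhrman, Miltersen, Radhakrishnan and Venkatesh [12]. The additional difficulty here is to store real numbers stably. Closing a set under heavily overlapping indices is a familiar device for expanders; see [13], and [14] for a related reservation argument. The monotonicity of minimizers follows Topkis [15], and the link between monotonicity and $\ell_1$ stability is in the spirit of Crandall and Tartar [16]. Our passage from $\ell_1$ to $\ell_p$ uses the integral representation of convex functions that underlies data processing inequalities [17].

## 2 Analysis

A linear map can be analyzed one difference $x-y$ at a time. For (1.4), we must also control how the assignment of buckets changes between $x$ and $y$. The proof has three ingredients:

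- Expansion shows that the largest entries of $x-y$ in the buckets carry almost exactly $d$ times its $\ell_p^p$ mass (Lemma 2.1).
- The optimality condition for (1.2) shows that each index is stored exactly in almost all of its buckets (Lemma 2.2).
- Submodularity and homogeneity show that the priorities are Lipschitz in $\ell_p$, on average over $\mu$ (Lemma 2.3).

We state these here. Their proofs, and the proof of Theorem 1.1, are in Appendix A. The first is standard [5].

**Lemma 2.1.** *There is a table satisfying Assumption 1.1 with $m\le3456\,\eta^{-2}s\log(eN/s)$. For every table satisfying the assumption and every $8s$-sparse $r\ge0$,*

$$
(1-\eta/4)\|r\|_1\le\frac1d\sum_b\max_{i\in b}r_i\le\frac1d\sum_b\|r_b\|_2\le\|r\|_1. \tag{2.1}
$$

To locate the support of a solution, start with $S=\operatorname{supp}(a)$. While some $i\notin S$ has more than $\eta d/2$ of its buckets in $\Gamma(S)$, add it to $S$. Denote the final set by $\operatorname{cl}(a)$.

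Call an edge $(i,b)$ *contested* for $r$ if $r_k>2^{-p}r_i$ for some $k\in b\setminus\{i\}$.

**Lemma 2.2.** *Let $a\ge0$ be $2s$-sparse and let $\mu\in I$.*

1. *We have $|\operatorname{cl}(a)|\le2\|a\|_0$. Program (1.2) has a minimizer, and every minimizer is supported in $\operatorname{cl}(a)$.*
2. *For every minimizer and every $i\in[N]$, at most $\beta d$ edges at $i$ are contested, where $\beta=8\cdot4^p\eta$.*

For a single value of $\mu$, a small change in $a$ might set off a long cascade of promotions. The last lemma shows that such cascades are small on average, which is the reason for averaging in (1.4).

**Lemma 2.3.** *For each $2s$-sparse $a\ge0$, the minimizer $r^\mu(a)$ is unique for all but countably many $\mu\in I$, and is measurable in $\mu$. For all $x,y\in\Sigma_s$,*

$$
\mathbb E\,\|\rho^\mu(x)-\rho^\mu(y)\|_p^p\le2\|x-y\|_p^p. \tag{2.2}
$$

The theorem follows by comparing each $G_b^\mu(x)-G_b^\mu(y)$ with the largest entry of $x-y$ in $b$. Every disagreement can be charged to a contested edge. Lemma 2.2 bounds the number of these edges, and Lemma 2.3 bounds their cost.

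## 3 Computing the Embedding

Program (1.2) does not require a search over supports. By Lemma 2.2, we may replace its sparsity constraint by $\operatorname{supp}(r)\subseteq\operatorname{cl}(a)$ without changing its solutions. For $x\in\Sigma_s$, what remains is a second-order cone program for at most $2s$ priorities.

> **Algorithm 1: Evaluating $G^\mu(x)$**
>
> **Input:** $x\in\Sigma_s$, $\mu\in I$, and the hash table.
>
> 1. Set $a\leftarrow|x|^p$ and compute $\operatorname{cl}(a)$ greedily.
> 2. Minimize $f_\mu(r)$ over $r\ge a$ supported in $\operatorname{cl}(a)$.
> 3. Set $\rho\leftarrow r^{1/p}$.
> 4. **Return** the bucket values (1.3).

The embedding is a one-dimensional integral of this output. Since $|G_b^\mu(x)|\le\|x\|_\infty$, sampling $\mu$ approximates it at the usual Monte Carlo rate. Theorem 1.1 concerns the exact integral.

## 4 Optimality and the Case $p=\infty$

### 4.1 Lower Bounds

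Two elementary arguments show which features of Theorem 1.1 are necessary. The first is the usual volume bound. Proofs for this section are in Appendix B.

**Proposition 4.1.** *Suppose that $\Sigma_s\subseteq\ell_p^N$ embeds into $\ell_p^m$ with distortion $D$, where $1\le p\le\infty$.*

1. *We have $m\ge\dfrac{s\log(eN/s)}{10\log(1+16D)}$.*
2. *If $p<\infty$, then $m\ge\min\{N,\tfrac12(2/D)^p\}$. If $p=\infty$ and $D<2$, then $m\ge N$.*

Thus Theorem 1.1 has the optimal order in $s$ and $N$, and its constant cannot be subexponential in $p$. At $p=\infty$, no near-isometric dimension reduction is possible.

### 4.2 Larger Distortion in $\ell_\infty$

For $p=\infty$, a linear map of distortion $D<s$ needs $m\ge N/D$. Indeed, after scaling, each column has an entry of modulus at least $1$, while no row can have more than $D$ such entries. Nonlinear maps again do much better.

**Theorem 4.2.** *For every integer $J\ge1$, the set $\Sigma_s\subseteq\ell_\infty^N$ embeds into $\ell_\infty^m$ with distortion at most $4J$ and*
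$$m=O\big(J\,s^{1+1/(2^J-1)}\log^2(2N)\big).$$

In particular, constant distortion suffices to bring the exponent of $s$ arbitrarily close to one.

## 5 Conclusion

For every finite $p$, sparse vectors admit near-isometric dimension reduction at the rate familiar from Euclidean compressed sensing. The $s^p$ lower bound is a restriction on linear maps only. The mechanism is a homogeneous program whose optimality condition resolves collisions at all scales at once.

We have not determined the optimal joint dependence on $p$ and $\varepsilon$. We also do not know whether $\ell_\infty$ admits constant distortion in dimension $O(s\log(eN/s))$.

## A Proofs of Lemmas 2.1–2.3 and Main Theorem 1.1

**Proof of Lemma 2.1.** Put $K=8s$, $\alpha=\eta/4$, and
$$d=\Big\lceil\frac{2+\log(N/K)}{\alpha}\Big\rceil,\qquad w=\Big\lceil\frac{e^2K}{\alpha}\Big\rceil.$$
Draw $d$ independent uniformly random functions $[N]\to[w]$, and take their nonempty fibers as buckets. Then
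$$m\le dw\le27\alpha^{-2}K\log(eN/K)\le3456\,\eta^{-2}s\log(eN/s).$$

Fix a set of size $j\le K$ and reveal its $dj$ edges one at a time. Conditionally on the past, each edge repeats a bucket with probability at most $j/w$. By the Chernoff bound, the probability of more than $\alpha dj$ repetitions is at most
$$\Big(\frac{ej}{\alpha w}\Big)^{\alpha dj}\le\Big(\frac{j}{eK}\Big)^{\alpha dj}.$$
There are at most $(eN/j)^j$ such sets. Hence Assumption 1.1 fails with probability at most
$$\sum_{j=1}^K\Big[\frac NK\Big(\frac j{eK}\Big)^{\alpha d-1}\Big]^j\le\sum_{j\ge1}e^{-j}<1.$$

For the first inequality in (2.1), apply the assumption to the level sets of $r$:
$$\sum_b\max_{i\in b}r_i=\int_0^\infty\big|\Gamma(\{i:r_i>t\})\big|\,dt\ge(1-\eta/4)\,d\,\|r\|_1.$$
The other two follow from $\|r_b\|_\infty\le\|r_b\|_2\le\|r_b\|_1$. ∎

In particular, every $8s$-sparse $r\ge0$ and every $\mu\in I$ satisfy

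$$
\tfrac34\eta\|r\|_1\le f_\mu(r)\le2\eta\|r\|_1. \tag{A.1}
$$

**Proof of Lemma 2.2.** *Part 1.* Let $n=\|a\|_0$. If $n=0$, the closure is empty. Otherwise, suppose that the greedy procedure makes $n$ additions. At that point the set has $2n\le8s$ elements, and it meets fewer than
$$2nd-n\eta d/2=(1-\eta/4)\,2nd$$
buckets. This contradicts Assumption 1.1, so $|\operatorname{cl}(a)|\le2n$.

The feasible set of (1.2) is closed and contains $a$. By (A.1), a minimizer exists.

Let $S=\operatorname{cl}(a)$, and split a feasible $r$ as $r'+r''$, with $r'$ supported in $S$ and $r''$ outside $S$. Then $r'$ is feasible. On buckets in $\Gamma(S)$ we have $\|r_b\|_2\ge\|r'_b\|_2$. On the remaining buckets, $r'_b=0$ and $\|r_b\|_2\ge\max_{i\in b}r''_i$.

Each index outside $S$ has at most $\eta d/2$ buckets in $\Gamma(S)$. Together with (2.1), this gives
$$\frac1d\sum_{b\notin\Gamma(S)}\max_{i\in b}r''_i\ge\Big(1-\frac\eta4-\frac\eta2\Big)\|r''\|_1.$$
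Consequently,
$$f_\mu(r)-f_\mu(r')\ge\Big(1-\frac{3\eta}4-\mu\Big)\|r''\|_1\ge\frac\eta4\|r''\|_1.$$
So $r''=0$ at every minimizer.

*Part 2.* A minimizer $r$ is $4s$-sparse, so $r+te_i$ is feasible for every $i\in[N]$ and $t\ge0$. The right derivative of the objective at $t=0$ is therefore nonnegative:
$$\frac1d\sum_{b\ni i}u_{ib}\ge\mu,\qquad u_{ib}=\begin{cases}r_i/\|r_b\|_2,&r_b\ne0,\\1,&r_b=0.\end{cases}$$
All $u_{ib}$ lie in $[0,1]$. On a contested edge, including one with $r_i=0$,
$$u_{ib}\le(1+4^{-p})^{-1/2}\le1-4^{-p-1}.$$
The fraction of contested edges at $i$ is thus at most $4^{p+1}(1-\mu)\le8\cdot4^p\eta$. ∎

**Proof of Lemma 2.3.** *Step 1: the value function.* Let $V_a(\mu)$ be the optimal value of (1.2). By (A.1) and the feasibility of $a$, every minimizer satisfies $\|r\|_1\le\frac83\|a\|_1$. Hence $V_a$ is an infimum of affine functions with bounded slopes, and is concave and Lipschitz on $I$.

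Call $\mu$ *regular* for $a$ if it is an interior point at which $V_a$ is differentiable. All but countably many $\mu$ are regular. If $r$ is a minimizer at a regular $\mu$, the affine function $\nu\mapsto f_\nu(r)$ touches $V_a$ from above at $\mu$. Therefore

$$
\|r\|_1=-V_a'(\mu). \tag{A.2}
$$

*Step 2: uniqueness and monotonicity.* For nonnegative vectors $u,v$,
$$\|u\vee v\|_2+\|u\wedge v\|_2\le\|u\|_2+\|v\|_2.$$
Indeed, the squared norms on the two sides have the same sum, those on the left are at least as far apart, and the square root is concave. Summing over buckets gives

$$
f_\mu(r\vee r')+f_\mu(r\wedge r')\le f_\mu(r)+f_\mu(r'). \tag{A.3}
$$

Let $0\le a'\le a$ be $2s$-sparse, and let $r',r$ be minimizers for $a',a$ at the same $\mu$. Both are $4s$-sparse, so $r\vee r'$ is feasible for $a$ and $r\wedge r'$ is feasible for $a'$. By (A.3), $r\vee r'$ is a minimizer for $a$. If $\mu$ is regular for $a$, then (A.2) gives $\|r\vee r'\|_1=\|r\|_1$, and so $r'\le r$.

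Taking $a'=a$ proves uniqueness at regular $\mu$. Minimizers are bounded, and their limits as $\mu$ varies are again minimizers. Hence $r^\mu(a)$ is continuous on the set of regular points, and in particular measurable.

*Step 3: stability in $\ell_1$.* Keep $a'\le a$ and $r'$ as above. The vector $r'+(a-a')$ is $6s$-sparse and feasible for $a$. Since $f_\mu$ is subadditive, (A.1) gives
$$0\le V_a(\mu)-V_{a'}(\mu)\le f_\mu(a-a')\le2\eta\|a-a'\|_1\qquad(\mu\in I).$$
By monotonicity and (A.2),
$$
\mathbb E\|r^\mu(a)-r^\mu(a')\|_1=\frac{(V_a-V_{a'})(1-2\eta)-(V_a-V_{a'})(1-\eta)}{\eta}\le2\|a-a'\|_1.
$$

Now let $a,c\ge0$ be arbitrary $s$-sparse vectors. Then $a\vee c$ is $2s$-sparse, and for almost every $\mu$,
$$\big(r^\mu(a)-r^\mu(c)\big)_+\le r^\mu(a\vee c)-r^\mu(c).$$
The previous estimate therefore gives $\mathbb E\|(r^\mu(a)-r^\mu(c))_+\|_1\le2\|(a-c)_+\|_1$. Because the objective is homogeneous, $r^\mu(\lambda c)=\lambda r^\mu(c)$ for $\lambda>0$. Replacing $c$ by $\lambda c$, we obtain

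$$
\mathbb E\big\|\big(r^\mu(a)-\lambda r^\mu(c)\big)_+\big\|_1\le2\|(a-\lambda c)_+\|_1\qquad\text{for all }\lambda>0. \tag{A.4}
$$

*Step 4: from $\ell_1$ to $\ell_p$.* Let $\pi$ be the probability measure on $[1,\infty)$ with distribution function $(1-\lambda^{-1/p})^{p-1}$. For $p=1$, take the point mass at $1$. For all scalars $u,v\ge0$,

$$
\big(u^{1/p}-v^{1/p}\big)_+^p=\int(u-\lambda v)_+\,d\pi(\lambda). \tag{A.5}
$$

This is clear when $v=0$. Otherwise, homogeneity lets us take $v=1$. Both sides are then continuous in $u$, vanish for $u\le1$, and have derivative $(1-u^{-1/p})^{p-1}$ for $u>1$.

Integrate (A.4) against $\pi$, with $a=|x|^p$ and $c=|y|^p$. By Tonelli's theorem and (A.5),
$$\mathbb E\big\|\big(\rho^\mu(x)-\rho^\mu(y)\big)_+\big\|_p^p\le2\big\|(|x|-|y|)_+\big\|_p^p.$$
Add the same inequality with $x$ and $y$ exchanged. Since $\big\||x|-|y|\big\|_p\le\|x-y\|_p$, this proves (2.2). ∎

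**Proof of Theorem 1.1.** If $N<8s$, use the identity map. Otherwise, the dimension bound follows from Lemma 2.1, because $3456\cdot49^2<10^7$ and $36^{2p}=6^{4p}$. It remains to verify (1.1).

Fix $x,y\in\Sigma_s$ and put $h=x-y$. In each bucket choose an index $i(b)$ maximizing $|h_i|$, and set $H_b=h_{i(b)}$. These numbers do not depend on $\mu$. Applying (2.1) to $|h|^p$ gives

$$
(1-\eta/4)\|h\|_p^p\le\frac1d\sum_b|H_b|^p\le\|h\|_p^p. \tag{A.6}
$$

Fix a $\mu$ that is regular for both $|x|^p$ and $|y|^p$, and define
$$\Delta_b=G_b^\mu(x)-G_b^\mu(y),\qquad\delta_i=\max\big\{|h_i|,\ |\rho_i^\mu(x)-\rho_i^\mu(y)|\big\}.$$

We need two properties of (1.3). First, if the edge $(i,b)$ is not contested for $r^\mu(|x|^p)$, then

$$
G_b^\mu(x)=x_i. \tag{A.7}
$$

In this case every other $k\in b$ has $\rho_k\le\rho_i/2$. The clipping level of $i$ is then at least $\rho_i\ge|x_i|$, and all other clipping levels are zero. This also covers $\rho_i=0$. The same statement holds for $y$.

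Second, every bucket satisfies

$$
|\Delta_b|\le8\max_{i\in b}\delta_i. \tag{A.8}
$$

To see this, note that $|\operatorname{clip}(u,t)-\operatorname{clip}(u',t')|\le\max\{|u-u'|,|t-t'|\}$. So each term of (1.3) changes by at most $4\max_{i\in b}\delta_i$. At most two terms are nonzero at $x$ or at $y$.

Call an edge *bad* if it is contested for $r^\mu(|x|^p)$ or for $r^\mu(|y|^p)$, and let
$$W_b=\max\{\delta_i:(i,b)\text{ is bad}\}.$$
By Lemma 2.2, each index has at most $2\beta d$ bad edges. By Lemma 2.3, $\mathbb E\|\delta\|_p^p\le3\|h\|_p^p$. Hence

$$
\frac1d\sum_b\mathbb E\,W_b^p\le2\beta\,\mathbb E\|\delta\|_p^p\le6\beta\|h\|_p^p. \tag{A.9}
$$

We claim that in every bucket,

$$
\text{either}\quad\Delta_b=H_b,\qquad\text{or}\quad|H_b|\le W_b\ \text{ and }\ |\Delta_b|\le8W_b. \tag{A.10}
$$

If $(i(b),b)$ is not bad, the first alternative follows from (A.7). Suppose it is bad, so that $|H_b|\le\delta_{i(b)}\le W_b$. Let $k$ maximize $\delta_k$ in $b$.

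- If $(k,b)$ is bad, then (A.8) gives $|\Delta_b|\le8W_b$.
- If $(k,b)$ is not bad, then (A.7) gives $|\Delta_b|=|h_k|\le|H_b|\le W_b$.

This proves (A.10).

We now average over $\mu$. Jensen's inequality and (A.10) give
$$|\mathbb E\Delta_b|^p\le\mathbb E|\Delta_b|^p\le|H_b|^p+8^p\,\mathbb EW_b^p.$$
For the lower bound, convexity of $|t|^p$ and (A.10) give
$$|\mathbb E\Delta_b|^p\ge|H_b|^p-p\,\mathbb E\big[|H_b|^{p-1}|\Delta_b-H_b|\big]\ge|H_b|^p-9p\,\mathbb EW_b^p,$$
where $|H_b|^{p-1}$ is read as $1$ when $p=1$. Both $8^p$ and $9p$ are at most $9^p$. Summing over buckets and using (A.6) and (A.9), we conclude that
$$
\Big|\|\Phi(x)-\Phi(y)\|_p^p-\|h\|_p^p\Big|\le\Big(6\cdot9^p\beta+\frac\eta4\Big)\|h\|_p^p\le49\cdot36^p\eta\,\|h\|_p^p=\varepsilon\|h\|_p^p.\qquad∎
$$

## B Proofs for Section 4

**Proof of Proposition 4.1.** Scale the embedding $\Phi$ so that it is noncontracting and $D$-Lipschitz. Read $1/p$ as $0$ when $p=\infty$.

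*Part 1.* Take $s$ disjoint blocks of $\lfloor N/s\rfloor$ coordinates, and consider the vectors that have exactly one nonzero entry, equal to $\pm1$, in each block and vanish elsewhere. These are words of length $s$ over an alphabet of size $Q=2\lfloor N/s\rfloor\ge\max\{2,N/s\}$.

A Hamming ball of radius $s/8$ contains at most $2^{0.55s}Q^{s/8}\le Q^{3s/4}$ words. Greedy selection therefore gives at least $Q^{s/4}$ vectors of norm $s^{1/p}$ with mutual distances at least $s^{1/p}/8$.

Their images have the same separation and lie within $Ds^{1/p}$ of $\Phi(0)$. Comparing volumes gives $Q^{s/4}\le(1+16D)^m$. The claim follows because $\log(eN/s)\le\frac52\log Q$.

*Part 2.* Suppose that $m<N$. For each $i$, the vectors $\Phi(e_i)$ and $\Phi(-e_i)$ differ by at least $\ell=2m^{-1/p}$ in some coordinate. Two distinct indices $i,k$ must use the same coordinate.

In that coordinate, their images are the endpoints of two intervals $[u,u']$ and $[v,v']$, each of length at least $\ell$. Since $(u'-v)+(v'-u)\ge2\ell$, some choice of signs gives
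$$\ell\le\|\Phi(\pm e_i)-\Phi(\pm e_k)\|_p\le2^{1/p}D.$$
For finite $p$, this says $m\ge\frac12(2/D)^p$. For $p=\infty$, it says $D\ge2$. ∎

**Proof of Theorem 4.2.** The map $x\mapsto(x_+,(-x)_+)$ has distortion at most $2$ in $\ell_\infty$. It therefore suffices to embed the nonnegative $s$-sparse vectors of $\mathbb R^n$, where $n=2N$, with distortion $2J$. We use selectors [18] and bit tests [19].

*Step 1: buckets.* Put $q=s^{1/(2^J-1)}$ and $s_j=s\,q^{1-2^j}$. Then $s_0=s$, $s_J=1$ and $s_j^2/s_{j+1}=sq$. Say that a bucket $b$ *isolates* $i$ in $S$ if $b\cap S=\{i\}$.

For $0\le j<J$, we claim there is a family $\mathcal B_j$ of $O(sq\log n)$ buckets such that, in every set of size at most $s_j$, fewer than $s_{j+1}$ indices fail to be isolated.

Draw $M$ independent buckets, each containing every index independently with probability $1/(2s_j)$. Fix $A\subseteq S$ with $|S|\le s_j$ and $|A|\ge s_{j+1}$. A single bucket isolates some element of $A$ in $S$ with probability at least $s_{j+1}/(4s_j)$. There are at most $(2n+1)^{s_j}$ pairs $(A,S)$. A union bound proves the claim once $M>4sq\log(2n+1)$.

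*Step 2: peeling.* For $z\ge0$ and $i\in b$, let
$$t_{ib}(z)=\big(z_i-\max_{k\in b\setminus\{i\}}z_k\big)_+.$$
Starting from $z^0=z$, define
$$z_i^{j+1}=z_i^j-\max_{b\in\mathcal B_j,\ b\ni i}t_{ib}(z^j).$$
Equivalently, $z_i^{j+1}$ is the minimum of $z_i^j$ and the numbers $\max_{k\in b\setminus\{i\}}z_k^j$, over $b\in\mathcal B_j$ containing $i$. Thus $0\le z^{j+1}\le z^j$, and each map $z\mapsto z^j$ is $1$-Lipschitz in $\ell_\infty$.

If $i$ is isolated in $\operatorname{supp}(z^j)$, then $z_i^{j+1}=0$. By Step 1, every $s$-sparse $z\ge0$ has $z^J=0$, and therefore
$$z_i=\sum_{j<J}\ \max_{b\in\mathcal B_j,\ b\ni i}t_{ib}(z^j).$$
For any two such vectors, the array $T(z)=(t_{ib}(z^j))_{j,b,i}$ consequently satisfies
$$\frac1J\|z-z'\|_\infty\le\|T(z)-T(z')\|_\infty\le2\|z-z'\|_\infty.$$

*Step 3: compressing each bucket.* For fixed $(j,b)$, the vector $(t_{ib}(z^j))_{i\in b}$ is nonnegative and $1$-sparse. Give the indices distinct binary labels of length $\lceil\log_2n\rceil$. For each bit position, record the sum of the entries whose bit is $0$ and the sum of those whose bit is $1$.

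This map is an $\ell_\infty$ isometry on nonnegative $1$-sparse vectors. The images of $ue_i$ and $ve_i$ are at distance $|u-v|$. For $i\ne k$, the images of $ue_i$ and $ve_k$ are at distance $\max\{u,v\}$, attained at a bit where the labels differ.

Applying it to every block of $T$ gives distortion at most $2J$ with $O(Jsq\log^2n)$ coordinates. ∎
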